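# Probabilistic Goal Markov Decision Processes in Time Nearly Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probabilistic goal Markov decision process, the decision maker maximizes the probability that the total reward over $T$ stages reaches a target. The pseudo-polynomial algorithm of Xu and Mannor takes time quadratic in $T$, and so do the approximation schemes based on rounding the value function. We show that an $\epsilon$-optimal policy for the exact target can be found with a number of operations that is nearly linear in $T$, polylogarithmic in the size of the rewards, and polynomial in the other parameters. Under the Strong Exponential Time Hypothesis the exponent of $T$ is optimal, even for time-homogeneous processes. We further study a variant in which the horizon may vary by a factor $1\pm\epsilon$. For time-homogeneous processes, this variant can be solved in time polynomial in $\log T$.

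## 1 Introduction

A policy for a Markov Decision Process (MDP) produces a random total reward $X$, which the classical theory judges by its mean [Puterman, 1994]. Xu and Mannor [2011] studied the *probabilistic goal* criterion, which is to maximize $\Pr(X\ge V)$ for a given target $V$. Their algorithm adds the accumulated reward to the state. If the rewards are integers of absolute value at most $K$, each of the $T$ stages then has about $TK$ reward levels.

In this paper we determine how the cost of approximately solving this problem grows with $T$. Some approximation is needed if the dependence on $K$ is to be polylogarithmic, because the exact problem is PSPACE-complete already for acyclic MDPs [Haase and Kiefer, 2015].

The two closest works are [Halman *et al.*, 2014], on monotone stochastic dynamic programs, and [Hoy and Nikolova, 2015], on risk-averse routing. Both round the *values* of a monotone value function instead of its argument. In our model this keeps the target exact and removes the factor $K$. However, each stage adds a rounding error, so accuracy $\epsilon$ calls for $T/\epsilon$ levels per state and stage. The total cost is again quadratic in $T$, and we know of no earlier subquadratic bound for this problem.

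For very long horizons, exact optimization of the expected reward is EXPTIME-complete when $T$ is written in binary [Balaji *et al.*, 2019]. The related termination probabilities of one-counter MDPs can be approximated in exponential time [Brázdil *et al.*, 2013].

The table compares the bounds. Here $L$ bounds the number of transitions in one stage, $\mathcal S$ is the state set, and factors polylogarithmic in $T,K,L,1/\epsilon$ are omitted.

| Method | Operations | Loss |
|---|---|---|
| Xu and Mannor, integer rewards | $T^2LK$ | none |
| Xu and Mannor, real rewards | $T^3LK/\eta$ | $\eta$ in the target |
| Rounding of values | $T^2L/\epsilon$ | $\epsilon$ in probability |
| Theorem 2 | $T^{3/2}L/\epsilon$ | $\epsilon$ in probability |
| Theorem 3 | $T\lvert\mathcal S\rvert L^3/\epsilon^4$ | $\epsilon$ in probability |

Our results are as follows.

1. The main result is an approximation scheme that is nearly linear in $T$. It keeps both the target and the horizon exact, and it allows time-varying data and rewards of both signs (Theorem 3).
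2. No scheme runs in time $T^{1-\gamma}$ times a polynomial in the other parameters, for any $\gamma>0$, unless the Strong Exponential Time Hypothesis fails (Theorem 1).
3. An elementary deterministic algorithm saves a factor $\sqrt T$ while staying nearly linear in $L$ and $1/\epsilon$ (Theorem 2).
4. For time-homogeneous MDPs, a relative tolerance $\epsilon$ on the horizon brings the time down to a polynomial in $\log T$ (Theorem 4).

Our algorithms lose accuracy once per numerical scale of the rewards, up to a factor $\log T$, instead of once per stage. They borrow several ideas:

- Working from coarse to fine scales is familiar from network algorithms [Gabow, 1985].
- Dyer [2003] saved a square root by random rounding when counting knapsack solutions.
- Averaging translated solutions of a control problem is a device of Krylov [2000].
- Moment matching has been used to approximate Markov processes and MDPs [Helmes *et al.*, 2001; Zhang and Gurvich, 2020].

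The results matter most for small systems that run for a long time. A machine with a few wear states may be inspected daily for years, with seasonal repair costs recorded in cents, and its owner may want to stay within a budget. In such a problem $L$ is small, while $T$ and $K$ are large.

## 2 Setup

We use the model of [Xu and Mannor, 2011]. It consists of:

- a horizon $T$, a finite state set $\mathcal S$ and an initial state $s_0$;
- at most $|\mathcal A|$ actions in each state;
- a finite reward set $\mathcal R\subset[-K,K]$, where $K\ge1$;
- transition probabilities $p_t(s'|s,a)$ and reward distributions $g_t(r|s,a)$.

The MDP is *time-homogeneous* if $p_t$ and $g_t$ do not depend on $t$. We put $L=|\mathcal S|^2|\mathcal A||\mathcal R|$. Except in Section 5.3, the rewards and the target are integers. Policies may be randomized and history-dependent. We write $X_\pi$ for the total reward under $\pi$, and $\mathrm{OPT}=\max_\pi\Pr(X_\pi\ge V)$.

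**Problem 1 (Approximate probabilistic goal MDP).** *Given $V$ and $\epsilon\in(0,1)$, find a number $\alpha$ and a policy $\hat\pi$ such that*
$$\Pr(X_{\hat\pi}\ge V)\ \ge\ \alpha\ \ge\ \mathrm{OPT}-\epsilon .$$

The notation $\tilde O$ hides factors polylogarithmic in $T,K,L$ and $1/\epsilon$. Theorems 2 and 3 count arithmetic operations, as does the linear programming result that we cite. Theorem 4 counts bit operations.

## 3 Complexity

A time-varying MDP takes $\Omega(T)$ time to read. In this section we show that an essentially linear cost remains when the input is short. The Strong Exponential Time Hypothesis (SETH) states that there is no $\gamma>0$ such that, for every $k$, $k$-SAT on $n$ variables can be solved in time $O(2^{(1-\gamma)n})$ [Impagliazzo and Paturi, 2001]. We take it for the same machine model as the algorithm in question, including any randomization.

**Theorem 1.** *Consider Problem 1 for time-homogeneous MDPs with two actions, rewards in $\{-1,0,1\}$ and $V=1$.*

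*(a) Under SETH, it cannot be solved in time $T^{1-\gamma}(|\mathcal S|/\epsilon)^{O(1)}$ for any $\gamma\in(0,1)$.*

*(b) If $T$ is written in binary, it is NP-hard for every fixed $\epsilon<1/8$.*

*Proof.* We encode assignments by residues, following Stockmeyer and Meyer [1973]. Take a $k$-CNF formula on $n$ variables, with $k$ fixed and $n$ large. Split the variables into $\lceil n/b\rceil$ groups of size at most $b=2\lceil\log_2 n\rceil$. Give the groups distinct primes in $[2^b,2^{b+1}]$; there are enough by the prime number theorem. Their product $P$ is at most $2^{n+o(n)}$.

An integer $t$ encodes the assignment in which each group reads its values from the low bits of $t$ modulo its prime. By the Chinese remainder theorem, every assignment is encoded by some $t\in[0,P)$. Whether $t$ satisfies a clause $C$ depends only on $t\bmod P_C$, where $P_C=n^{O(k)}$ is the product of the primes of the groups that occur in $C$.

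The initial state has two actions. One stays there, and the other moves to the entry state of a uniformly random clause $C$. The entry state leads to position $0$ of a deterministic cycle of length $P_C$. Let $\psi=1$ at the positions that satisfy $C$, and $\psi=0$ at all other states. A move from $s$ to $s'$ earns $\psi(s')-\psi(s)$. This amount is determined by $s$, and the total reward is the value of $\psi$ at the last state.

Set $T=P+1$. By choosing when to leave, the policy selects the number $t\in[0,P)$ of steps spent on the cycle, and it does so before the clause is drawn. Leaving too late earns nothing. Hence OPT is the largest fraction of clauses that one assignment satisfies.

For (a), let $1/\epsilon$ be twice the number of clauses. Then $\alpha\ge1-\epsilon$ exactly when the formula is satisfiable, so $k$-SAT would be solved in time $2^{(1-\gamma)n+o(n)}$.

For (b), take $k=3$. For every $\gamma'>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a fraction $7/8+\gamma'$ of the clauses can be satisfied [Håstad, 2001]. If $\gamma'<1/8-\epsilon$, the number $\alpha$ distinguishes them. □

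## 4 Reduction to a single scale

In this section we develop the part common to all our algorithms. We use a slightly more general model, which Section 6 will need.

A *goal process* has finitely many nodes, some of them terminal. At a non-terminal node, each of finitely many actions leads at random either to a next node with an integer reward in $[-K,K]$, or to failure. We assume that, from every node, every policy takes at most $N\ge1$ steps in expectation.

A *configuration* $(v,x)$ consists of a node and an integer *surplus*, to which rewards are added. A run *wins* if it reaches a terminal node with nonnegative surplus. Let $F(v,x)$ be the optimal winning probability. An MDP is a goal process with nodes $(t,s)$, terminal when $t=T$. In that case $N=T$ and $\mathrm{OPT}=F((0,s_0),-V)$.

We regard a policy as a function of the observed nodes, actions and rewards. It can therefore be started with any surplus, and a larger surplus never lowers its winning probability. In particular, $F$ is nondecreasing in $x$.

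Fix $\delta>0$ with $1/\delta$ an integer.

**Definition 1.** An *$(h,e)$-estimate* at $v$ is a nondecreasing function $U_v:\mathbb Z\to\{0,\delta,\dots,1\}$, together with stored policies, such that for every $x$:

1. $F(v,x)\le U_v(x)+e$;
2. a stored policy wins from $(v,x+h)$ with probability at least $U_v(x)$.

We store $U_v$ by its at most $1/\delta$ jumps. An estimate stays valid when $h$ or $e$ is increased. Terminal nodes always carry the $(0,0)$-estimate $\mathbf 1[x\ge0]$.

### 4.1 The local problem

Let $\mathcal D$ be a set of non-terminal nodes with $(h,e)$-estimates. Its *boundary* consists of the nodes outside $\mathcal D$ that can be reached from it in one step. Suppose that these have $(b,e)$-estimates, with $b\ge0$. Define
$$\Omega=\{(u,x):u\in\mathcal D,\ U_u(x)>U_u(x-h)\},$$
$$Z(u,x)=\begin{cases}U_u(x-h),&u\in\mathcal D,\\ U_u(x),&u\text{ in the boundary.}\end{cases}$$
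The following facts are immediate from the definitions.

- At each node, $\Omega$ is a union of at most $1/\delta$ intervals of $h$ integers, one for each jump.
- Outside $\Omega$ we have $F\le Z+e$.
- $Z$ is nondecreasing in $x$, and a stored policy wins from $(u,x+b)$ with probability at least $Z(u,x)$.

In the *local problem*, the process stops as soon as it is outside $\Omega$ and pays $Z$. Failure pays $0$. Let $G$ be the optimal expected payoff. Conditioning on the first configuration outside $\Omega$ gives
$$F\le G+e. \tag{1}$$

Let $w$ be a divisor of $h$. A *$w$-solution* at $(v,x)\in\Omega$ is a number $\beta\ge G(v,x)-\delta$ together with a policy and a stopping rule. The rule may stop anywhere, but must stop on reaching the boundary. When the policy is started from $(v,x+w)$, the expected value of $Z$ at the stop must be at least $\beta$.

**Lemma 1.** *Let $v\in\mathcal D$. From $w$-solutions at the at most $h/(w\delta)$ configurations $(v,x')\in\Omega$ with $x'\in w\mathbb Z$, we obtain a $(b+2w,\ e+2\delta)$-estimate at $v$.*

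*Proof.* Round the number given at $x'$ down to a multiple of $\delta$, replace it by $0$ if it is negative, and call the result $\beta(x')$. Let $U'(x)$ be the maximum of $Z(v,x+w)$ and of all $\beta(x')$ with $x'\le x+w$. This function is nondecreasing and takes values in $\{0,\delta,\dots,1\}$.

For the first condition, let $x'$ be the least multiple of $w$ with $x'\ge x$, so that $F(v,x)\le F(v,x')$. If $(v,x')\in\Omega$, then (1) gives $F(v,x')\le\beta(x')+2\delta+e$. Otherwise $F(v,x')\le Z(v,x+w)+e$. In both cases $F(v,x)\le U'(x)+e+2\delta$.

For the second condition, start with surplus $x+b+2w$. A stored policy attains $Z(v,x+w)$. To attain $\beta(x')$ for $x'\le x+w$, run the $w$-solution as if the surplus were $x'+w$. When it stops at $(u,y)$, the true surplus is at least $y+b$. We then continue with the stored policy that attains $Z(u,y)$. □

### 4.2 Halving the scale

A *round of depth $\ell$*, where $\ell\ge1$, is a procedure that turns $(h,e)$-estimates at all nodes into $(h/2,\ e+2\ell\delta)$-estimates at all nodes.

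Our rounds use grids whose spacing is $h$ divided by a power of two, and these divisors are the same in every round. Let $M\ge4$ be the largest of them. We multiply all rewards and the initial surplus by $M$, and keep $K$ for the original bound. Rounds are only run when $h\ge M$ is a power of two, so all spacings are integers.

**Lemma 2.** *Let $J$ be the least integer with $2^{J-1}\ge2K\lceil4N/\epsilon\rceil$, and let $1/\delta=\lceil4\ell J/\epsilon\rceil$. After $J$ rounds of depth $\ell$ we have, for every initial configuration $c$ of the original process, a number $\alpha\ge F(c)-\epsilon$ and a policy that wins from $c$ with probability at least $\alpha$.*

*Proof.* Let $\nu(v)$ be the maximal probability of reaching a terminal node from $v$. It equals $1$ for an MDP. In general, $\nu$ and a policy attaining it are found by linear programming [Puterman, 1994].

Put $Y=MK\lceil4N/\epsilon\rceil$. By Markov's inequality, a run has more than $\lceil4N/\epsilon\rceil$ steps with probability at most $\epsilon/4$. Hence $F(v,x)\le\epsilon/4$ for $x<-Y$. For the same reason, the policy attaining $\nu$ wins with probability at least $\nu(v)-\epsilon/4$ when $x\ge Y$.

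Let $U_v(x)=0$ for $x<-Y$. For $x\ge-Y$, let it be $\max\{\nu(v)-\epsilon/4,0\}$ rounded down to a multiple of $\delta$. Since $\delta\le\epsilon/4$ and $2Y\le M2^{J-1}$, this is an $(M2^{J-1},\epsilon/2)$-estimate.

After $J$ rounds we have $(M/2,\epsilon)$-estimates. The rewards and the initial surplus are multiples of $M$, so an extra surplus of $M/2$ does not change whether a run wins. □

The resulting scheme is as follows.

> - **Input:** a goal process, an initial configuration and $\epsilon$.
> - **Output:** a number $\alpha$ and a policy, as in Lemma 2.
> - **Algorithm:**
>   1. Scale the rewards and form the initial estimates.
>   2. Repeat $J$ times: compute $w$-solutions of the local problems, apply Lemma 1 at every non-terminal node, and halve $h$.
>   3. Return the final estimate at the initial configuration and its stored policy.

## 5 Subquadratic algorithms

It remains to compute $w$-solutions quickly. We first do this by dynamic programming, and then by a linear program with few variables per stage. Throughout this section $N=T$ for an MDP, so that $J=O(\log(2KT/\epsilon))$.

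### 5.1 Random rounding

**Theorem 2.** *A deterministic algorithm solves Problem 1 in $\tilde O(T^{3/2}L/\epsilon)$ operations.*

*Proof.* Let $\mathcal D$ consist of all non-terminal nodes, and take $b=0$ and $w=h/4$. Given the $w$-solutions, Lemma 1 yields a round of depth $1$.

Put $\lambda=w/2$. Choose $m$ so that $\lambda/m$ is the least power of two that is at least $\sqrt{2T\ln(4/\delta)}$. In the *grid process*, each reward is rounded at random to an adjacent multiple of $m$, without changing its mean. Under any policy, the accumulated rounding error is a martingale with increments bounded by $m$. By the maximal Azuma–Hoeffding inequality, its absolute value ever exceeds $\lambda$ with probability at most
$$2\exp\big(-\lambda^2/(2Tm^2)\big)\le\delta/2. \tag{2}$$

Allow the grid process to stop anywhere and collect $Z$. Force it to stop outside the set
$$\Omega'=\{(u,x+j):(u,x)\in\Omega,\ 0\le j\le w\}.$$
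Let $G'$ be its optimal value. At each node, $\Omega'$ contains $\tilde O(\sqrt T/\delta)$ multiples of $m$. One backward induction therefore computes $G'$ and an optimal policy in $\tilde O(TL\sqrt T/\delta)$ operations.

We claim that $\beta=G'(v,x+\lambda)-\delta/2$ gives a $w$-solution at each $(v,x)\in\Omega$ with $x\in w\mathbb Z$.

First, start the grid process at $x+\lambda$ and imitate an optimal policy for the local problem at $x$. Stop early if the rounding error exceeds $\lambda$ in absolute value. Until then, the grid surplus exceeds the unrounded one by an amount in $[0,w]$, so the imitation is allowed. Monotonicity of $Z$ and (2) give $G'(v,x+\lambda)\ge G(v,x)-\delta/2$. Hence $\beta\ge G(v,x)-\delta$.

Second, start the true process at $x+w$ and follow the optimal grid policy from $x+\lambda$, using private coins for the rounding. Outside the event in (2), the true surplus is at least the grid surplus. The expected payoff is thus at least $\beta$.

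Lemma 2 completes the proof. □

### 5.2 Nearly linear time

**Theorem 3.** *A randomized algorithm solves Problem 1 in an expected number of*
$$\tilde O\big(T\,|\mathcal S|\,L^3/\epsilon^4\big)$$
*operations. The policy that it returns needs $\mathrm{poly}(L,1/\epsilon,\log T,\log K)$ operations per decision.*

The factor $\sqrt T$ in Theorem 2 comes from adding fresh noise at every stage. We now add noise only once, at the start of a local problem. This smooths the occupation measure at all stages together, and a smooth measure can be represented very accurately on a coarse grid.

A *measure* here is a finitely supported real function on $\mathbb Z$, and $\|\cdot\|$ is the $\ell_1$ norm. Let $H_m$ be convolution with the uniform distribution on $\{0,\dots,m-1\}$. Let $Q_m$ move the mass at each $x$ to $m\lceil x/m\rceil$. For an integer $d\ge1$, put
$$B_m=Q_mH_m^d.$$
These operators have norm at most $1$, preserve nonnegativity and total mass, and move mass only upward. The operator $B_m$ moves it by less than $(d+1)m$.

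The next lemma rests on the fact that B-splines reproduce polynomials [Schoenberg, 1946].

**Lemma 3.** *If $m'\ge4(d+1)m$, then every measure $\rho$ satisfies*
$$\|H_{m'}^d(B_m-H_m^{d+1})\rho\|\le2^{1-d}\|\rho\|.$$

*Proof.* By linearity, and by translating by a multiple of $m$, we may assume that $\rho$ is a unit mass at some $x\ge0$. Identify measures with their generating polynomials. Then $H_m^{d+1}\rho$ is
$$f(\xi)=\xi^x\Big(\frac{1-\xi^m}{m(1-\xi)}\Big)^{d+1}.$$
For any measure $\mu$, the measure $Q_m\mu$ equals $mH_m\mu$ at multiples of $m$ and vanishes elsewhere. Hence $B_m\rho$ is $\sum_{\omega^m=1}f(\omega\xi)$. Each term with $\omega\ne1$ vanishes to order $d+1$ at $\xi=1$. So the difference $\varphi=(B_m-H_m^{d+1})\rho$ is divisible by $(1-\xi)^d$.

We have $\|\varphi\|\le2$, and $\varphi$ is supported on an interval of $D=(d+1)m$ integers. Exact division by $1-\xi$ replaces coefficients by partial sums. It keeps the support in that interval and multiplies the norm by at most $D$. Thus $\|\varphi/(1-\xi)^d\|\le2D^d$.

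Multiplying this quotient by $((1-\xi^{m'})/m')^d$ gives $H_{m'}^d\varphi$. Its norm is therefore at most $2(2D/m')^d\le2^{1-d}$. □

Now consider the local problem of any goal process, and fix $c=(v,x)\in\Omega$. The operators above act on the surplus coordinate. For a measure $y$ on configuration–action pairs and a measure $z$ on configurations, define
$$\Phi(y,z)(c')=z(c')+\sum_a y(c',a)-\sum_{c'',a}y(c'',a)\Pr(c'\mid c'',a).$$
Then $\|\Phi(y,z)\|\le2\|y\|+\|z\|$. Since transitions do not depend on the surplus, $\Phi$ commutes with every $H_m$.

Let $d+1$ be a power of two, and put
$$m_3=\frac{w}{4(d+1)},\qquad m_2=\frac{m_3}{4(d+1)},\qquad m_1=\frac{m_2}{4(d+1)}.$$
We abbreviate $H_{m_i}$ and $B_{m_i}$ to $H_{(i)}$ and $B_{(i)}$.

We introduce variables only at surpluses in $m_1\mathbb Z$. There is a variable $y(c',a)$ when $c'$ lies above a point of $\Omega$ at the same node, by an amount in $[0,(d+1)m_1]$. There is a variable $z(c')$ when $c'$ lies in the same way above a one-step successor of a point of $\Omega$. With $\mathbf 1_c$ the unit mass at $c$, the program is
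$$\begin{array}{ll}\text{Maximize:}&\langle z,Z\rangle-\|B_{(2)}\rho\|,\quad\text{where }\rho=\Phi(y,z)-H_{(1)}^{d+1}\mathbf 1_c,\\ \text{Subject to:}&0\le y\le N,\quad0\le z\le N.\end{array}\tag{3}$$

Let $E$ be the total number of actions and transitions of the process. The number of variables is at most some $n=O(Ed^3h/(w\delta))$. Every feasible point has $\|\rho\|\le\Lambda$, where $\Lambda=2Nn+1$. Since $\Lambda$ is polynomial in $d$, we can choose
$$d=O\big(\log(NEh/(w\delta))\big)\quad\text{such that}\quad2^{1-d}\Lambda\le\delta/3 .$$
This choice depends on $h$ and $w$ only through their ratio.

**Lemma 4.** *Every feasible point of (3) whose objective is within $\delta/3$ of the optimum yields a $w$-solution at $c$.*

*Proof.* We first show that the optimum is at least $G(c)-\delta/3$. Take an optimal policy for the local problem at $c$. Let $y^*$ count the expected uses of each configuration–action pair, and let $z^*$ be the distribution of the exit configuration. Then
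$$\Phi(y^*,z^*)=\mathbf 1_c,\qquad\|y^*\|\le N,\qquad\|z^*\|\le1,\qquad\langle z^*,Z\rangle=G(c).$$
The point $y=B_{(1)}y^*$, $z=B_{(1)}z^*$ is feasible. Mass has moved only upward, so $\langle z,Z\rangle\ge G(c)$. Writing $\Delta=B_{(1)}-H_{(1)}^{d+1}$, we have $\rho=\Phi(\Delta y^*,\Delta z^*)$. Lemma 3 gives
$$\|B_{(2)}\rho\|\le\|H_{(2)}^d\rho\|\le2^{1-d}(2N+1)\le\delta/3 .$$

We next turn any feasible point into a policy whose payoff is at least its objective minus $\delta/3$. Apply $H_{(3)}^dH_{(2)}^{d+1}$ to $y$, $z$, $\rho$ and $H_{(1)}^{d+1}\mathbf 1_c$, and call the results $\bar y$, $\bar z$, $\bar\rho$ and $\iota$. Then $\Phi(\bar y,\bar z)=\iota+\bar\rho$. By Lemma 3,
$$\|\bar\rho\|\le\|B_{(2)}\rho\|+2^{1-d}\|\rho\|\le\|B_{(2)}\rho\|+\delta/3 .$$
The measure $\iota$ is a probability distribution on $\{v\}\times[x,x+w]$.

Put $\mu(c')=\bar z(c')+\sum_a\bar y(c',a)$. The policy draws a virtual configuration from $\iota$ and updates it with the observed transitions and rewards. At a virtual configuration $c'$, it plays $a$ with probability $\bar y(c',a)/\mu(c')$, and otherwise stops. If $\mu(c')=0$, it stops. In particular, it stops at every boundary node.

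Let $W(c')\in[0,1]$ be the expected value of $Z$ at the virtual configuration where this policy stops, when it starts from $c'$. For every $c'$,
$$\mu(c')W(c')=\bar z(c')Z(c')+\sum_a\bar y(c',a)\sum_{c''}\Pr(c''\mid c',a)W(c'').$$
Summing over $c'$ gives $\langle\Phi(\bar y,\bar z),W\rangle=\langle\bar z,Z\rangle$. Therefore
$$\langle\iota,W\rangle\ \ge\ \langle\bar z,Z\rangle-\|\bar\rho\|\ \ge\ \langle z,Z\rangle-\|B_{(2)}\rho\|-\delta/3 .$$
When the true process starts from $(v,x+w)$, its surplus is never below the virtual one, so its payoff is at least as large.

Finally, let $\beta$ be the objective of the given point minus $\delta/3$. The policy attains $\beta$, and $\beta\ge G(c)-\delta$. □

To write (3) as a linear program, add variables $\sigma^+,\sigma^-\in[0,\Lambda+1]$ at each point where $B_{(2)}\rho$ can be nonzero. Impose $B_{(2)}\rho=\sigma^+-\sigma^-$, and replace the norm by $\sum(\sigma^++\sigma^-)$. The equations have full row rank. Setting $y=z=1/2$ and $\sigma^\pm=1/2+(B_{(2)}\rho)^\pm$ gives a feasible point at distance at least $1/2$ from every bound.

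Up to normalization, every convolution weight used by the program or the policy is a coefficient of a product $\prod_{i\le3}((1-\xi^{m_i})/(1-\xi))^{d_i}$ with $d_i\le d+1$. Binomial expansion computes it in $\mathrm{poly}(d)$ operations.

We solve the program with the following result.

**Fact** [Dong *et al.*, 2021, Theorem 1.1]. *Consider $\min\{\mathbf c^\top\mathbf x:A\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u\}$, with $n$ variables and $A$ of full row rank. Join two rows when some column is nonzero in both, and suppose that a tree decomposition of this graph of width $\tau$ is given. Suppose that some feasible point is at distance at least $r$ from every bound, and let $R=\|\mathbf u-\mathbf l\|_2$. For $0<\theta\le1/2$, a feasible point within $\theta R\|\mathbf c\|_2$ of the optimum can be found in an expected number of $n\tau^2\,\mathrm{polylog}(n,R/(r\theta))$ operations.*

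*Proof of Theorem 3.* We need a new estimate at every stage, so programs spanning the whole remaining horizon would have quadratic total size. We shorten them with the dyadic jumps used in the data structure of Fenwick [1994].

For $0<t<T$, let $t^+=\min\{T,t+2^j\}$, where $2^j$ is the largest power of two dividing $t$. Let $0^+=T$. Let $\ell$ be the least power of two that is at least $1+\log_2T$.

Each jump that does not reach $T$ increases $j$. So the number $i(t)$ of jumps from $t$ to $T$ is at most $\ell$. At most $T/2^j$ stages have a given $j$, and hence
$$\sum_{t<T}(t^+-t)\le(\ell+1)T. \tag{4}$$

In a round, put $w=h/(4\ell)$ and treat $t=T-1,\dots,0$ in turn. Let $\mathcal D$ consist of the nodes at stages $t,\dots,t^+-1$, with their estimates from the *previous* round. At the boundary stage $t^+$, use the estimates of the *current* round. Apply Lemmas 4 and 1 at each node of stage $t$.

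By induction, stage $t$ receives $(2w\,i(t),\ e+2\delta\,i(t))$-estimates. Since $2w\ell=h/2$, this is a round of depth $\ell$. Correctness follows from Lemma 2.

For the running time, note that $d,\ell,J=\tilde O(1)$ and $1/\delta=\tilde O(1/\epsilon)$. At each stage, $\Omega$ and its successors are covered by $O(L/\delta)$ intervals of length $h$. Each program thus has $\tilde O(L/\epsilon)$ variables and rows per stage.

A column meets the rows of at most two consecutive stages. The rows of pairs of consecutive stages therefore form a path decomposition of width $\tilde O(L/\epsilon)$. Both $R$ and $\|\mathbf c\|_2$ are polynomial in $T$, $L$ and $1/\delta$, and $r=1/2$. By the Fact, a program for stage $t$ is built and solved to accuracy $\delta/3$ in $\tilde O((t^+-t)L^3/\epsilon^3)$ expected operations.

Each stage needs $\tilde O(|\mathcal S|/\epsilon)$ programs per round. Summing with (4) over the $J$ rounds gives the stated bound.

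The final policy runs one policy from Lemma 4 at a time. When that policy stops, control passes to an earlier round, or to the same round with a smaller $i(t)$. This happens at most $\ell J$ times in a run. Each decision uses only the variables stored at the current node, which gives the bound per decision. □

The final estimates do not depend on $V$, so one run of the algorithm solves Problem 1 for all targets at once.

### 5.3 Real rewards

For real rewards, Theorem 4 of [Xu and Mannor, 2011] relaxes the target by $\eta$ at a cost polynomial in $K/\eta$. If we also allow the loss $\epsilon$ in probability, this cost becomes polylogarithmic.

**Corollary 1.** *For real rewards and $\eta\in(0,1)$, one can find a policy $\hat\pi$ with*
$$\Pr(X_{\hat\pi}\ge V)\ge\max_\pi\Pr(X_\pi\ge V+\eta)-\epsilon$$
*within the bounds of Theorem 2 or Theorem 3, with $K$ replaced by $\lceil KT/\eta\rceil$.*

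*Proof.* As in [Xu and Mannor, 2011], round each reward down to a multiple of $\eta/T$. On every run, the rounded total lies between $X-\eta$ and $X$. Rescale to integers, round the target up, and apply either theorem. □

## 6 Flexible horizons

The instances in Theorem 1 rely on the exact number of steps. In this section we show that a small tolerance on that number removes the difficulty. Consider a time-homogeneous MDP with rational probabilities and a set $\mathcal S_f$ of accepting states. Let $\mathrm{OPT}_f$ be the maximal probability that, after exactly $T$ steps, the state is accepting and the total reward is at least $V$.

**Problem 2 (Flexible horizon).** *Find a policy and a stopping rule such that, with probability at least $\mathrm{OPT}_f-\epsilon$, the process stops at a time in $[(1-\epsilon)T,(1+\epsilon)T]$, in an accepting state, with total reward at least $V$.*

Taking $\mathcal S_f=\mathcal S$ gives the criterion of Section 2. Taking a single absorbing accepting state with zero reward models a destination that must be reached by a deadline.

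**Theorem 4.** *Problem 2 can be solved deterministically in time polynomial in $1/\epsilon$ and the input length, with $T$, $V$, the rewards and the probabilities all written in binary.*

*Proof.* We replace time by a random clock, as Carr [1998] does for the maturity of an option. Let $k=\min\{T,\lceil40/\epsilon^3\rceil\}$. At each step the clock ticks with probability $k/T$, independently of everything else.

Form a goal process with one terminal node and nodes $(s,i)$, where $i$ counts the ticks. The process fails when $i$ exceeds $(1+\epsilon/2)k$. When $s\in\mathcal S_f$ and $i\ge(1-\epsilon/2)k$, an extra action with zero reward leads to the terminal node. This process has polynomial size, and we may take $N=4T$.

Apply Lemma 2 with accuracy $\epsilon/2$ and $\ell=1$. In each round, let $\mathcal D$ contain all non-terminal nodes, take $b=0$ and $w=h/4$, and solve the programs (3) exactly. The quantities $J$, $d$ and $1/\delta$ are polynomially bounded. Each jump of a new estimate lies within $h$ of a jump of the old one, so all coefficients have polynomial bit length. The whole computation therefore takes polynomial time. The resulting policy simulates the clock with its own coins.

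If $k=T$, the clock is exact and we are done. Otherwise, let $C_t$ be the number of ticks in the first $t$ steps. Its variance is at most its mean $tk/T$, so Chebyshev's inequality gives
$$\Pr\big(|C_T-k|>\epsilon k/2\big)\le\frac4{k\epsilon^2},$$
$$\Pr\big(C_{\lfloor(1-\epsilon)T\rfloor}\ge(1-\epsilon/2)k\big)\le\frac4{k\epsilon^2},$$
$$\Pr\big(C_{\lceil(1+\epsilon)T\rceil}\le(1+\epsilon/2)k\big)\le\frac{12}{k\epsilon^2}.$$
By the first bound, following an optimal $T$-step policy and then stopping wins the goal process with probability at least $\mathrm{OPT}_f-4/(k\epsilon^2)$. By the other two, any policy takes the extra action outside the allowed time interval with probability at most $16/(k\epsilon^2)$. The total loss is at most $\epsilon/2+20/(k\epsilon^2)\le\epsilon$. □

## 7 Conclusion and Discussions

We showed that probabilistic goal MDPs can be approximated, for the exact target and the exact horizon, in a number of operations nearly linear in $T$ and polylogarithmic in $K$. Under SETH the exponent of $T$ cannot be lowered. For time-homogeneous MDPs, a small relative tolerance on the horizon makes the dependence on $T$ polylogarithmic.

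Theorem 3 has larger powers of $L$ and $1/\epsilon$ than earlier methods, and we make no claim about its practical speed. Theorem 2 avoids these powers but keeps a factor $\sqrt T$. We leave open whether $\tilde O(TL)\cdot\mathrm{poly}(1/\epsilon)$ operations suffice. Our policies are also randomized, although an optimal deterministic policy exists [Xu and Mannor, 2011]. It would be interesting to find a near-optimal deterministic policy within the same bounds.
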